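# A symmetry argument for the NP-hardness of partitioning linear systems into consistent subsystems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fitting a piecewise linear model with few pieces leads to the problem of partitioning a linear system into a minimum number of consistent subsystems (MIN PCS). Amaldi and Mattavelli showed that this problem is NP-hard, and that it is NP-complete to decide whether two subsystems suffice. We give a simpler proof. It uses equations of a single type, arranged in mirror pairs, and the correctness of the reduction takes three sentences. The hard systems have 0/1 coefficients, at most three variables per equation and right-hand sides ±1. With rescaled right-hand sides, the same construction covers any fixed rational noise tolerance. A variant with at most five variables per equation starts directly from 3SAT.

## 1 Introduction

Data produced by several linear models usually give rise to an inconsistent system of equations. Recovering the models amounts to dividing the equations into a few groups, each of which has a solution. Amaldi and Mattavelli [1, 2] studied this task under the name MIN PCS and proved that it is intractable already for two groups. The two-group question has since reappeared in mixed linear regression [3] and switching regression [4], and a close relative in covering points by hyperplanes [5].

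All these hardness proofs start from a number partitioning problem. In [1, 3, 4], pairs of equations restrict each variable to two values, and one exceptional equation carries the numbers. One then constructs two solutions from a balanced partition of the numbers and, for the converse, recovers such a partition from whichever solution satisfies the exceptional equation.

In this note we let *every* equation belong to a pair

$$\sum_{j\in S}x_j=1,\qquad \sum_{j\in S}x_j=-1. \tag{1}$$

The two subsystems are then mirror images, so only one vector has to be examined. Sets $S$ with one element make this vector a two-coloring, and sets with three elements forbid monochromatic triples.

Section 2 recalls the problem and the results we rely on. The hardness statements are given in Section 3. Section 4 compares the argument with earlier ones and credits its ingredients, and Section 5 contains some final remarks. The proofs are in the Appendix.

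## 2 The MIN PCS problem and set splitting

Throughout, the data are rational and the unknowns are real. A system is *consistent* if it has a solution.

> MIN PCS: Given a system $A\mathbf x=\mathbf b$ of $p$ linear equations, divide its equations into as few consistent subsystems as possible.

A system that can be divided into two consistent subsystems is called *bipartitionable*.

In the version with noise tolerance $\varepsilon>0$, a subsystem counts as consistent if some $\mathbf x$ satisfies

$$|\mathbf a^k\mathbf x-b_k|\le\varepsilon \tag{2}$$

for each of its equations $\mathbf a^k\mathbf x=b_k$.

The reduction starts from the following classical problem, also known as two-coloring of 3-uniform hypergraphs or monotone not-all-equal 3SAT.

> SET SPLITTING: Given $V=\{1,\dots,n\}$ and a collection $\mathcal T$ of three-element subsets of $V$, can the elements of $V$ be colored $+1$ and $-1$ so that no triple in $\mathcal T$ is monochromatic?

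This problem is NP-complete; see [6], [7, problem SP4] and, for sets of exactly three distinct elements, [8]. The Appendix also shows how to replace it by 3SAT, the NP-complete problem of satisfying a conjunction of clauses with three literals each [7].

For membership in NP we use the fact that the consistency of rational linear equations, or of rational linear inequalities, can be decided in polynomial time [9].

## 3 Worst-case complexity

The following statement contains Theorem 1 of [1], together with the sharper claim about two subsystems established in its proof.

**Theorem 1** *Deciding whether an inconsistent linear system is bipartitionable is* NP*-complete, and hence* MIN PCS *is* NP*-hard. This holds even if $A$ is a 0/1 matrix with at most three ones per row and all entries of $\mathbf b$ are $\pm1$.*

The complete argument appears in the Appendix. Since the entries are bounded, the hardness holds in the strong sense.

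The approximation bound of [1] follows as it does there. An algorithm with ratio $\rho<3/2$ returns fewer than three subsystems exactly when the input is bipartitionable. Unless P = NP, no such algorithm runs in polynomial time, even on the restricted systems of Theorem 1.

It is remarked in [1] that hardness extends to the noise-tolerant version. Here this only requires changing the right-hand sides.

**Proposition 2** *For every fixed rational $\varepsilon>0$, deciding whether a system is bipartitionable with tolerance $\varepsilon$ is* NP*-complete. This holds even if $A$ is a 0/1 matrix with at most three ones per row and all entries of $\mathbf b$ are $\pm3\varepsilon$.*

## 4 Comparison with earlier arguments

### 4.1 Reductions from number partitioning

The closest earlier proof is that of Amaldi and Mattavelli. From a PARTITION instance $s_1,\dots,s_n$ they form the equations $x_j=1$, $x_j=-1$ and $\sum_j s_jx_j=0$. Their pairs $x_j=\pm1$ are the singleton case of (1), and we take that device from them. Yi, Caramanis and Sanghavi [3] and Lauer [4] use systems of $2n+1$ equations with the same structure. Bentert et al. [5] treat covering by two hyperplanes by encoding an equal-cardinality partition problem through polynomials.

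The proof in [1] is already short, so the saving in length is necessarily modest. The simplification lies in three points.

- **There is no exceptional equation.** One observation about mirror pairs handles the whole system. It leaves a condition on a single vector, and that condition is the definition of SET SPLITTING.
- **No numbers are encoded.** PARTITION owes its hardness to large integers, produced by a separate encoding argument [7]. Our reduction can start from 3SAT itself at the price of a few more lines. PARTITION can also be solved in pseudo-polynomial time, so the earlier reductions do not give the bounded entries of Theorem 1.
- **Noise needs no instance-dependent scaling.** In $\sum_j s_jx_j$, the error in $x_j$ is multiplied by $s_j$. In (1), at most three errors are added.

### 4.2 Phase retrieval and set splitting

The ingredients of the argument are known from other settings. A mixture of two linear models with opposite parameter vectors corresponds to real phase retrieval, that is, to solving $|A\mathbf x|=\mathbf b$ componentwise; see for instance [10]. Our observation on mirror pairs is an elementary form of this correspondence. Fickus et al. [11] prove a consistency problem for phase retrieval NP-hard by a reduction from SUBSET SUM.

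Blum and Rivest [12] encoded set splitting by unit vectors and incidence vectors in their work on training neural networks. More recently, Gillis et al. [13] used the incidence matrix of the triples to prove strong NP-hardness of low-rank matrix signing. The auxiliary variable $x_0$ in our 3SAT variant comes from the textbook reduction of 3SAT to not-all-equal satisfiability [14].

Our contribution is to combine these ideas into a direct proof for MIN PCS. We are not aware of an earlier proof of this form.

## 5 Concluding remarks

The hardness of MIN PCS follows from a sign symmetry and from the fact that three signs add up to $\pm1$ exactly when they are not all equal. The difficulty of the problem thus persists with two submodels, sparse equations and unit coefficients. The number of variables is unbounded in our instances, as it is in [1], and we do not improve the approximation bound $3/2$.

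## Appendix

### Proof of Theorem 1

The problem is in NP, since a bipartition can be verified by solving two linear systems.

Let $(V,\mathcal T)$ be an instance of SET SPLITTING, and write $x(S)=\sum_{j\in S}x_j$. For each set $S$ that is a singleton of $V$ or a triple of $\mathcal T$, take the pair of equations

$$x(S)=1,\qquad x(S)=-1. \tag{3}$$

This system has the required form and is built in polynomial time. It is inconsistent, because the two equations of a pair contradict each other.

Each consistent subsystem in a bipartition must contain exactly one equation of every pair; conversely, if $\mathbf x$ satisfies one equation of every pair, then $-\mathbf x$ satisfies all the remaining ones. Hence (3) is bipartitionable if and only if some vector $\mathbf x$ satisfies

$$|x(S)|=1\quad\text{for all these sets } S. \tag{4}$$

For the singletons, (4) says that $\mathbf x$ colors $V$ with $+1$ and $-1$, and for the triples it then says that none of them is monochromatic. ∎

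### Proof of Proposition 2

Membership in NP follows from linear programming.

Use the system (3) with right-hand sides $\pm3\varepsilon$. With tolerance $\varepsilon$, the two equations of a pair require $x(S)$ to lie in $[2\varepsilon,4\varepsilon]$ and in $[-4\varepsilon,-2\varepsilon]$, respectively. These intervals are disjoint and opposite. As above, the system is therefore inconsistent, and it is bipartitionable if and only if some $\mathbf x$ satisfies

$$2\varepsilon\le|x(S)|\le4\varepsilon\quad\text{for all these sets } S. \tag{5}$$

A coloring with no monochromatic triple, multiplied by $3\varepsilon$, satisfies (5). Conversely, if $\mathbf x$ satisfies (5), then $|x_j|\ge2\varepsilon$ for every $j$, and we color $j$ by the sign of $x_j$. A monochromatic triple $S$ would have $|x(S)|\ge6\varepsilon$, contrary to (5). ∎

### Starting directly from 3SAT

The following variant proves the first sentence of Theorem 1 without SET SPLITTING. Its equations have up to five variables and may have negative coefficients.

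Consider a 3SAT formula with $n$ variables and $m$ clauses, and introduce unknowns $x_0,x_1,\dots,x_n,y_1,\dots,y_m$. Represent the $j$th Boolean variable by $x_j$ and its negation by $-x_j$. Let $\ell_i$ be the sum of the three literals of clause $i$. Take the pair of equations $L=1$, $L=-1$ whenever $L$ is a single unknown or one of the forms

$$\ell_i+x_0+y_i,\qquad 1\le i\le m.$$

As before, the system is inconsistent, and it is bipartitionable if and only if some vector satisfies $|L|=1$ for every form $L$. Such a vector has entries $\pm1$, and after changing all signs if necessary we may assume $x_0=-1$.

Read $+1$ as true. Then $\ell_i+x_0$ equals $-4$ if clause $i$ is false, and equals $-2$, $0$ or $2$ if it is true. A value $y_i=\pm1$ with $|\ell_i+x_0+y_i|=1$ thus exists exactly when clause $i$ is true. Since $y_i$ occurs in no other clause, the system is bipartitionable if and only if the formula is satisfiable. ∎
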